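# SHARP POINTWISE RATES FOR REGRESSION WITH A SINGULAR DESIGN: FAILURE OF THE ITERATED LOGARITHM ABOVE SMOOTHNESS ONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X,Y)$ take values in $R^d\times R$, with sub-Gaussian errors and a regression function of known Hölder smoothness $\beta>1$. Suppose that the law of $X$ has positive lower $s$-dimensional density almost everywhere, where $0<s<d$. We prove that the rate $n^{-\beta/(2\beta+s)}(\log n)^b$ can be attained almost surely at almost every point, for all such laws, if and only if $b>(\beta-1)/(2\beta+s)$. Thus no estimator has the iterated logarithm rate for all these designs. The result is refined to two exact integral tests, one for $s\le d-1$ and one for $s>d-1$; necessity of the test is left open when $s=d-1$ and $\beta$ is an integer. For noninteger $\beta$ the failure occurs already on $C^1$ manifolds. For such $\beta$, the iterated logarithm rate is attainable for all densities on $s$-dimensional manifolds whose tangent planes have modulus of continuity $(\log 1/t)^{-a}$ if and only if $a\ge(\beta-1)/s$.

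## § 1. Introduction and Background

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^d\times R$. Write $\mu$ for the law of $X$, called the design, and $m(x)=E(Y\mid X=x)$. We ask how fast $m(x)$ can be estimated, with probability one, at $\mu$-almost every $x$.

For $d=1$ and a smooth design density, Härdle [10] proved a law of the iterated logarithm (LIL) for the Nadaraya–Watson estimator. Hall [9] allowed multivariate designs and errors with only a finite variance. Hong [11] studied the neighbor-type estimator of Yang [19],

$$(nh)^{-1}\sum_{i=1}^nY_iK\Big(\frac{F_n(x)-F_n(X_i)}h\Big),$$

where $F_n$ is the empirical version of the distribution function $F$ of $X$. His LIL holds at almost every point, and it asks of the design only that $F$ be continuous. It gives the rate $(\log\log n/n)^{r/(2r+1)}$ when $u\mapsto E(Y\mid F(X)=u)$ has $r$ continuous derivatives. For singular $F$, however, this condition does not follow from any smoothness of $m$. So the question remains: what is the sharp pointwise rate of strong consistency when $m$ is smooth and $X$ has no density?

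If $m$ has smoothness $\beta$ and $\mu$ has dimension $s$, the natural guess is

$$\psi_n=(\log\log n/n)^{\beta/(2\beta+s)}.\tag{1}$$

Several results support it. Kpotufe [15] showed that nearest neighbor estimators of a Lipschitz function adapt pointwise to the local dimension. Bickel and Li [5] showed that local linear estimators do so on smooth manifolds. For every $\beta$, the exponent $\beta/(2\beta+s)$ governs the $L^2(\mu)$ error on Lipschitz manifolds [14] and, up to an arbitrarily small loss, on sets of Minkowski dimension $s$ [16].

We show that the guess is false for every $\beta>1$ and $0<s<d$, and we determine what replaces it. A power of $\log n$ is lost, by every estimator and at almost every point of a suitable design. For noninteger $\beta$ we also find exactly how regular a manifold must be for (1) to survive. In particular a Hölder continuous tangent plane suffices, however large $\beta$ is, while a continuous one does not.

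The cause is geometric. Suppose that in a ball of radius $\ell$ the design lies along a hyperplane, except for a cluster at height $w\ll\ell$. Observations on the hyperplane say nothing about the normal derivative of $m$, which can be changed by $\ell^{\beta-1}$ inside the ball. The value of $m$ on the cluster then changes by $w\ell^{\beta-1}$, much more than $w^\beta$. The cluster need carry only a fraction $(w/\ell)^s$ of the mass, so it does not affect the $L^2$ rate. But if these fractions are not summable over the scales, almost every point can fall in such a cluster infinitely often. The upper bounds show that nothing worse can happen, for polynomial terms of any degree.

Some related work should be mentioned. Pointwise rates under local conditions at the point of estimation are studied in [4], [8] and, for densities, in [3]. Kirichenko and Grünwald [13] proved that an iterated logarithm is unavoidable in time-uniform estimation of a normal mean. Our estimator is a bias-constrained linear rule in the tradition of [17] and [6]. The proofs borrow bases of maximal volume (Auerbach bases, or barycentric spanners [2]), leave-one-out counting as in [7], and random series as in [1]. The threshold $d-1$ is familiar from polynomial inequalities on fractal sets [12].

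## § 2. Integral Tests and Sharp Pointwise Rates

Fix $\beta>1$ and let $p\ge1$ be the largest integer strictly less than $\beta$. For $g\in C^p(R^d)$ put

$$[g]=\max_{|\kappa|=p}\ \sup_{x\ne y}\frac{|\partial^\kappa g(x)-\partial^\kappa g(y)|}{|x-y|^{\beta-p}}.$$

Our conditions on the response are

i) $[m]<\infty$;

ii) $E(e^{t(Y-m(X))}\mid X)\le e^{\sigma^2t^2/2}$ for some $\sigma>0$ and all real $t$.

Let $B(x,r)$ denote a closed ball. For $0<s<d$, let $\mathcal M_s$ be the class of designs with

$$\liminf_{r\to0}r^{-s}\mu(B(x,r))>0\quad\text{for $\mu$-a.e. }x.$$

By a *modulus* we mean a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(0+)=0$ and $\omega(t^2)\ge c\,\omega(t)$ for some $c>0$. For integer $s$, let $\mathcal M_s(\omega)$ consist of the designs that have a density with respect to surface measure on some $s$-dimensional $C^1$ submanifold of the following kind: locally, after a rotation, it is the graph of a map whose derivative has modulus of continuity $O(\omega)$. The density is arbitrary.

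We consider rates

$$\delta_n=n^{-\beta/(2\beta+s)}\varphi(n)^{(\beta-1)/(2\beta+s)},\tag{2}$$

where $\varphi\ge3$ is nondecreasing, $\varphi(n)\to\infty$ and $\varphi(2n)/\varphi(n)\to1$.

Call $\delta_n$ *attainable* on a class of designs if there is one sequence of estimators $m_n$ such that, for every $\mu$ in the class and whenever i) and ii) hold,

$$m_n(x)-m(x)=O(\delta_n)\quad\text{a.s., for $\mu$-a.e. }x.$$

Say that a design $\mu$ *defeats* $\delta_n$ if the following holds when $Y-m(X)$ is standard normal and independent of $X$. For every sequence of estimators $m_n$, which may depend on $\mu$, there is a bounded $m$ with $[m]\le1$ such that, for $\mu$-a.e. $x$,

$$|m_n(x)-m(x)|/\delta_n\to\infty\quad\text{a.s.}$$

along a nonrandom subsequence depending on $x$. In that case the error is not even $O(\delta_n)$ in probability.

All positive results use the same estimator. When $n$ is a power of 2, let $\nu_{n1}(x),\dots,\nu_{nn}(x)$ minimize $\sum\nu_i^2$ subject to

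$$\Big|\sum_{i=1}^n\nu_ig(X_i)-g(x)\Big|\le\delta_n[g]\quad\text{whenever }[g]<\infty.\tag{3}$$

Put

$$m_n(x)=\sum_{i=1}^n\nu_{ni}(x)Y_i,\qquad V_n(x)=\sum_{i=1}^n\nu_{ni}(x)^2.\tag{4}$$

If (3) has no solution, put $m_n(x)=0$ and $V_n(x)=\infty$. For $2^k\le n<2^{k+1}$ put $m_n=m_{2^k}$. The minimizer is unique by convexity. It is measurable because (3) is equivalent to countably many linear inequalities with continuous coefficients. The estimator depends only on $\beta$ and the sequence $\delta_n$.

**Theorem 1.** *Let $\beta>1$ and $0<s<d$, and put*

$$S_1=\sum_n\frac1{n\varphi(n)},\qquad S_2=\sum_n\frac1{n\varphi(n)\log\varphi(n)}.$$

1) *If $S_1<\infty$, or if $s>d-1$ and $S_2<\infty$, then $\delta_n$ is attainable on $\mathcal M_s$.*

2) *If $S_2=\infty$, then a nonatomic design in $\mathcal M_s$ defeats $\delta_n$.*

3) *Suppose that $s<d-1$, or that $s=d-1$ and $\beta$ is not an integer. If $S_1=\infty$, then $\delta_n$ is defeated by a design satisfying $cr^s\le\mu(B(x,r))\le Cr^s$ for all $x$ in its support and $0<r\le1$.*

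So the exact test is $S_2<\infty$ for $s>d-1$, and $S_1<\infty$ in the cases covered by 3). Taking $d=1$ in 2) gives counterexamples with a continuous distribution function, the class of designs in [11].

**Theorem 2.** *Let $\beta>1$, let $s$ be an integer with $1\le s<d$, let $\omega$ be a modulus, and put*

$$S_\omega=\sum_n\frac{\omega(1/n)^{s/(\beta-1)}}{n\varphi(n)}.$$

1) *If $S_\omega<\infty$ and $\delta_n\ge\psi_n$ for large $n$, then $\delta_n$ is attainable on $\mathcal M_s(\omega)$.*

2) *If $S_\omega=\infty$ and $\beta$ is not an integer, then a design in $\mathcal M_s(\omega)$ defeats $\delta_n$. It can be taken to be the law of $(U,G(U),0,\dots,0)$, with $U$ uniform on $[0,1]^s$ and $G$ real valued.*

The proofs are in § 3. First we read off the sharp rates.

**Theorem 3.** *Let $\beta>1$ and $0<s<d$, and write $r_n(b)=n^{-\beta/(2\beta+s)}(\log n)^b$. In 2)–4), let $s$ be an integer and $\omega_a(t)=(\log(e/t))^{-a}$ with $a>0$.*

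1) *The rate $r_n(b)$ is attainable on $\mathcal M_s$ if and only if $b>(\beta-1)/(2\beta+s)$. In particular $\psi_n$ is not attainable on $\mathcal M_s$.*

2) *If $a\ge(\beta-1)/s$, then $\psi_n$ is attainable on $\mathcal M_s(\omega_a)$. This class contains every density on every $s$-dimensional $C^{1,\gamma}$ manifold, $\gamma>0$.*

3) *If $a<(\beta-1)/s$ and $\beta$ is not an integer, then $r_n(b)$ is attainable on $\mathcal M_s(\omega_a)$ if and only if $b>(\beta-1-as)/(2\beta+s)$. In particular $\psi_n$ is not attainable on this class.*

4) *If $\beta$ is not an integer, then a density on some $s$-dimensional $C^1$ manifold defeats $r_n((\beta-1)/(2\beta+s))$.*

*Proof.* For $b>0$, the rate $r_n(b)$ corresponds to $\varphi(n)=(\log n)^u$ for large $n$, with $u=b(2\beta+s)/(\beta-1)$. Then $S_1<\infty$ if $u>1$, and $S_2=\infty$ if $u\le1$. Also $S_{\omega_a}<\infty$ exactly when $u+as/(\beta-1)>1$. A design that defeats one rate defeats all faster ones, so 1) and 3) follow.

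The rate $\psi_n$ corresponds to $\varphi(n)=(\log\log n)^{\beta/(\beta-1)}$. This exponent exceeds 1, so $S_{\omega_a}<\infty$ even at $a=(\beta-1)/s$. This gives 2). For 4), take $\varphi(n)=\log n$ and $\omega(t)=(\log\log1/t)^{-(\beta-1)/s}$ near $0$. ∎

## § 3. Lemmas and Proofs of Theorems 1 and 2

Lemmas 1–4 lead to the upper bounds and Lemmas 5–7 to the lower bounds. Let $\Pi$ be the space of polynomials on $R^d$ of degree at most $p$. Let $D$ be its dimension, and put $\|P\|=\max_\kappa|\partial^\kappa P(0)|$. Write $N(F,r)$ for the least number of balls of radius $r$ that cover $F$. We use two known inequalities.

**Chernoff's inequality.** A binomial variable with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$.

**Wongkew's inequality** ([18], in covering form). There is $C_0=C_0(p,d)$ such that, for $A\ge1$ and nonzero $P\in\Pi$, the zeros of $P$ in $B(0,2)$ can be covered by $C_0A^{d-1}$ open balls of radius $1/A$.

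On the rest of $B(0,2)$, $P$ and all polynomials close to it are bounded away from zero. By compactness of the unit sphere of $\Pi$, there is therefore $\eta(A)>0$ such that, for all nonzero $P\in\Pi$,

$$N\big(\{v\in B(0,2):|P(v)|\le\eta(A)\|P\|\},\,1/A\big)\le C_0A^{d-1}.\tag{5}$$

Put

$$q=\frac\beta{\beta-1},\qquad T_n=n\delta_n^{2+s/\beta}=\varphi(n)^{1/q}.$$

Let $\theta_n=1$ when we treat $\mathcal M_s$, and $\theta_n=\omega(1/n)$ when we treat $\mathcal M_s(\omega)$. For a small constant $\varepsilon>0$ and $1\le t\le T_n$, define two lengths

$$w=\varepsilon\delta_n^{1/\beta}t^{-1/s},\qquad \ell=\varepsilon\delta_n^{1/\beta}(t^{1/s}/\theta_n)^{1/(\beta-1)}.\tag{6}$$

Then $w\le\ell$, and

$$w^\beta\le\theta_nw\ell^{\beta-1}=\varepsilon^\beta\delta_n,\qquad (w/\ell)^s=\theta_n^{s/(\beta-1)}t^{-q},\qquad n\delta_n^2w^s=\varepsilon^sT_n/t.\tag{7}$$

Iterating $\omega(t^2)\ge c\,\omega(t)$ gives

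$$\omega(v)\le C\Big(\frac{\log r}{\log v}\Big)^{C}\omega(r)\le C'(v/r)^{1/2}\omega(r),\qquad 0<r\le v\le1/2.\tag{8}$$

Thus $1/\theta_n$, like $\varphi(n)$, is $n^{o(1)}$. It follows that $w$ and $\ell$ are $n^{-1/(2\beta+s)+o(1)}$, and that $\omega(w)\asymp\omega(1/n)$, uniformly in $t$.

In Lemmas 2–4, $n$ is a large power of 2. The constants $c,C$ may change from line to line and may depend on the set $E$ introduced below. They do not depend on $n$, $t$ or $\varepsilon$.

**Lemma 1.** *Let $K\ge1$ be an integer. In any finite family of vectors in a $D$-dimensional space, one can mark at most $DK$ members so that every unmarked member is a linear combination of the marked ones with coefficients in $[-1/K,1/K]$.*

*Proof.* Choose from the family a basis of its span with the largest absolute determinant. By Cramer's rule, every member has coordinates in $[-1,1]$ in this basis. Mark the basis, remove it, and continue for $K$ rounds in all. An unmarked member then has $K$ representations with disjoint supports. Take their average. ∎

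**Lemma 2.** *Every $\mu$ in $\mathcal M_s$ or $\mathcal M_s(\omega)$ is carried by countably many bounded Borel sets $E$ with the following properties. First,*

$$\mu(B(x,r))\ge cr^s\qquad(x\in E,\ 0<r\le1).\tag{9}$$

*Second, for large $n$ and $1\le t\le T_n$ there are an integer $K\asymp nw^s$ and an event $\Omega$, determined by $X_1,\dots,X_{n/2}$, with $P(\Omega)\ge1-1/n$. On $\Omega$, every $z\in E$ admits numbers $a_i(z)$ with $\sum a_i(z)^2\le C/K$ such that*

$$\Lambda_z(g)=g(z)-\sum_{i\le n/2}a_i(z)g(X_i)$$

*satisfies*

$$|\Lambda_z(g)|\le Cw^\beta[g]+C\theta_nw\sup_{B(z,Cw)}|\nabla g|.\tag{10}$$

*In the case of $\mathcal M_s$, moreover, on $\Omega$ each ball $B(z,2w)$ with $z\in E$ contains at least $K$ observations.*

*Proof.* In each case we specify at most $Cw^{-s}$ sets, called cells, each of mass at least $cw^s$. Take $K=\lfloor cnw^s/4\rfloor$, and let $\Omega$ be the event that each cell contains at least $K$ of $X_1,\dots,X_{n/2}$. Since $nw^s$ exceeds a positive power of $n$, Chernoff's inequality gives $P(\Omega)\ge1-1/n$.

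For $\mathcal M_s$ use the closed sets

$$E=\{x:|x|\le j,\ \mu(B(x,r))\ge r^s/j\text{ for }0<r\le1\},\qquad j=1,2,\dots.$$

The cells are the balls of radius $w$ about the points of a maximal $w$-separated subset of $E$. Give weight $1/K$ to each of $K$ observations in a cell containing $z$. The mean value theorem gives (10).

For $\mathcal M_s(\omega)$, cover the manifold by countably many graphs $\{(u,G(u))\}$ over balls in $R^s$, on each of which $G'$ is bounded and has modulus $C\omega$. On such a graph, $\mu$ is the image of a measure $f(u)\,du$.

Choose an integer $A_0$ with the following property. If a cube $I\subset R^s$ is cut into $A_0^s$ equal subcubes and one point $u_j$ is taken from each, then $\sup_I|P|\le2\max_j|P(u_j)|$ for all polynomials of degree at most $p$. Such an $A_0$ exists because $\sup|\nabla P|\le C\sup|P|$ on the unit cube. By duality, for each $u\in I$ there are numbers $c_j$ with $\sum|c_j|\le2$ and $P(u)=\sum c_jP(u_j)$ for all these polynomials.

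By Lebesgue's differentiation theorem, the graph is, up to a $\mu$-null set, a countable union of Borel sets $E$ on which the following holds uniformly for small $w$. If $(u,G(u))\in E$ and $I$ is the cube of the $w$-grid containing $u$, then every subcube of $I$ lies in the domain of $G$ and has $f$-mass at least $cw^s$. This implies (9). The cells are the parts of the graph over these subcubes.

For $z=(u,G(u))\in E$, form $K$ disjoint systems of observations, each having one point over each subcube of $I$. Average the corresponding weights $c_j$. This gives $\sum|a_i(z)|\le2$ and $\sum a_i(z)^2\le4/K$. The function

$$v\mapsto g\big(v,G(u)+G'(u)(v-u)\big)$$

has Hölder seminorm at most $C[g]$, so on $I$ it is within $Cw^\beta[g]$ of a polynomial of degree at most $p$. It also differs on $I$ from $g(v,G(v))$ by at most $Cw\,\omega(w)\sup_{B(z,Cw)}|\nabla g|$. This proves (10). ∎

Fix one such set $E$. Let $X_0$ have law $\mu$ and be independent of the observations. The next lemma corrects the error of the local rule at one point by the errors of the local rules at other points.

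**Lemma 3.** *If $\varepsilon$ is small enough, there is a constant $C_*\ge4$ with the following property. If $F$ is the intersection of $E$ with a union of $N$ balls of radius $\ell$, then*

$$P\{\Omega,\ X_0\in F,\ V_n(X_0)>C_*/K\}\le CNw^s.$$

*Proof.* Condition on $X_1,\dots,X_{n/2}$, assuming that $\Omega$ occurs. Consider the $n/2+1$ exchangeable points $X_0,X_{n/2+1},\dots,X_n$. Divide those in $F$ into $N$ groups of diameter at most $2\ell$. In each group apply Lemma 1 to the restrictions of the functionals $\Lambda_z$ to $\Pi$. At most $DKN$ points are marked.

Let $z$ be an unmarked point of a group. There are at most $DK$ marked points $z_j$ in that group, and numbers $|c_j|\le1/K$, such that $\Lambda_z-\sum c_j\Lambda_{z_j}$ vanishes on $\Pi$. Approximate $g(z)$ by

$$\sum_{i\le n/2}a_i(z)g(X_i)+\sum_jc_j\Lambda_{z_j}(g).\tag{11}$$

This is a linear combination of the values of $g$ at the $n$ points other than $z$. Its coefficient vector has Euclidean norm at most $(1+D)(C/K)^{1/2}+(D/K)^{1/2}\le(C_*/K)^{1/2}$.

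The error of (11) is $\Lambda_z(g)-\sum c_j\Lambda_{z_j}(g)$. It does not change if we subtract from $g$ its Taylor polynomial of degree $p$ at $z$. After this subtraction, $|\nabla g|\le C\ell^{\beta-1}[g]$ on all the balls $B(z,Cw)$ and $B(z_j,Cw)$. By (10) and (7), the error is at most

$$C(w^\beta+\theta_nw\ell^{\beta-1})[g]\le2C\varepsilon^\beta\delta_n[g]\le\delta_n[g]$$

for small $\varepsilon$. So the coefficients in (11) satisfy (3).

Hence at most $DKN$ of the exchangeable points lie in $F$ and have $V_n>C_*/K$, where $V_n$ is computed from the other $n$ points. By symmetry, the probability that $X_0$ is one of them is at most $DKN/(n/2+1)\le CNw^s$. ∎

By (7) there is a constant $C_1$, depending on $\varepsilon$, with $C_*/K\le C_1t\delta_n^2/T_n$. Define

$$\pi_n(t)=P\{X_0\in E,\ V_n(X_0)>C_1t\delta_n^2/T_n\}.$$

From (9) we have $N(E,\ell)\le C\ell^{-s}$. Lemma 3 therefore gives

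$$\pi_n(t)\le C(w/\ell)^s+1/n\le C\theta_n^{s/(\beta-1)}t^{-q},\qquad1\le t\le T_n.\tag{12}$$

When $s>d-1$, this bound cannot be nearly attained at many consecutive scales.

**Lemma 4.** *Consider the case of $\mathcal M_s$ with $s>d-1$, and let $\varepsilon$ be small enough. Let $I$ be a finite interval of integers whose first element $k_*$ is large, and let $1\le t\le T_{2^{k_*}}$. Then*

$$\sum_{k\in I}\pi_{2^k}(t)\le Ct^{-q}\Big(1+\frac{|I|}{\log2t}\Big).\tag{13}$$

*Proof.* For bounded $t$ this follows from (12), so assume that $t$ is large. Put $\gamma=(s-d+1)/2$ and $c_0=q/(2ps)$. We first prove that if $\Omega$ occurs, $x\in E$ and $V_n(x)>4/K$, then

$$N(E\cap B(x,2\ell),r)\le C(\ell/r)^{s-\gamma}\qquad\text{for }\ell t^{-c_0}\le r\le\ell.\tag{14}$$

There is a function $g$ with

$$[g]\le1,\qquad\sum_{i\le n}g(X_i)^2\le K\delta_n^2/4,\qquad g(x)>\delta_n.\tag{15}$$

Otherwise, by homogeneity, the functional $(g,(g(X_i))_i)\mapsto g(x)$ would be dominated by the seminorm $(g,y)\mapsto\max(\delta_n[g],2K^{-1/2}|y|)$, where $y\in R^n$. A Hahn–Banach extension to all pairs $(g,y)$ has the form $L(g)+\sum\nu_iy_i$, with $|L(g)|\le\delta_n[g]$ and $\sum\nu_i^2\le4/K$. These $\nu_i$ satisfy (3), contradicting $V_n(x)>4/K$.

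By (15) and the last assertion of Lemma 2, each point of $E$ is within $2w$ of the set $Z=\{|g|\le\delta_n/2\}$. In particular $|\nabla g|\ge\delta_n/(4w)$ somewhere in $B(x,2w)$.

Let $F=E\cap B(x,2\ell)$. For $y\in F$, let $P_y$ be the Taylor polynomial of $g$ at $y$, and put $H_y(r)=\max_{|\kappa|\le p}r^{|\kappa|}|\partial^\kappa g(y)|$. Taylor's formula gives

$$\delta_n/(4w)\le CH_y(\ell)/\ell+C\ell^{\beta-1}.$$

Here $\ell^{\beta-1}=\varepsilon^\beta\delta_n/w$. So for small $\varepsilon$,

$$H_y(r)\ge c(r/\ell)^p\,\delta_n\ell/w\qquad(0<r\le2\ell).$$

Since $t^{-c_0}=(w/ℓ)^{1/(2p)}$, for $\ell t^{-c_0}\le r\le2\ell$ and $z\in Z\cap B(y,2r)$ we get

$$\frac{|P_y(z)|}{H_y(r)}\le\frac{\delta_n+Cr^\beta}{H_y(r)}\le C\big((w/\ell)^{1/2}+\varepsilon^\beta\big).\tag{16}$$

Fix $A>4$ with $C_0A^{d-1}\le(A/4)^{s-\gamma}$. For small $\varepsilon$ and large $t$, the right side of (16) is at most $\eta(A)$, and $2w\le r/A$. Apply (5) to $v\mapsto P_y(y+rv)$, whose norm is $H_y(r)$. It shows that $F\cap B(y,r)$ is covered by at most $(A/4)^{s-\gamma}$ balls of radius $2r/A$, and hence by as many balls of radius $4r/A$ centered in $F$. Starting from $B(x,2\ell)$ and iterating, we obtain (14).

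Now write $\ell_k$ for $\ell$ at $n=2^k$. Let $F_k$ be the nonrandom set of points $x\in E$ satisfying (14) at this $n$. Lemma 3, applied to a minimal cover of $F_k$, gives

$$\pi_{2^k}(t)\le Ct^{-q}N(F_k,\ell_k)\ell_k^s+2^{-k}.\tag{17}$$

We have $\ell_{k+1}/\ell_k\to2^{-1/(2\beta+s)}\in(1/2,1)$, and this ratio does not depend on $t$. Let $J\subset I$ consist of at most $1+c_0\log t$ consecutive integers. Any two of the radii $\ell_k$, $k\in J$, then have ratio at least $t^{-c_0}$.

Among the balls $B(x,\ell_k)$ with $x\in F_k$ and $k\in J$, select a maximal disjoint family $B(x_j,R_j)$, proceeding in order of decreasing radius. By (9), $\sum R_j^s\le C$. Each $F_k$ is covered by the balls $B(x_j,2R_j)$ with $R_j\ge\ell_k$. Thus (14) yields

$$\sum_{k\in J}N(F_k,\ell_k)\ell_k^s\le C\sum_jR_j^s\sum_{k\in J:\ \ell_k\le R_j}(\ell_k/R_j)^\gamma\le C.$$

Divide $I$ into such intervals $J$ and sum (17). Since $\sum_{k\ge k_*}2^{-k}\le t^{-q}$, we get (13). ∎

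We turn to the lower bounds.

**Lemma 5.** *Let $\{g_Q\}$ be a countable family of functions, with associated integers $n_Q$ tending to infinity. Suppose that*

a) *$\sum|g_Q|$ is bounded, and $[\sum\xi_Qg_Q]\le C$ whenever all $|\xi_Q|\le1$;*

b) *$n_Q\int g_Q^2\,d\mu\le C$;*

c) *for $\mu$-a.e. $x$, $|g_Q(x)|\ge c\,\delta_{n_Q}$ for infinitely many $Q$.*

*Then $\mu$ defeats every positive sequence $\delta_n^*=o(\delta_n)$.*

*Proof.* Put $\tau_Q=\min\{1,(\delta^*_{n_Q}/\delta_{n_Q})^{1/3}\}$. Let the $\xi_Q$ be independent and uniform on $[-1,1]$. Let $m=c'\sum\tau_Q\xi_Qg_Q$, with $c'>0$ so small that $[m]\le1$.

Fix $x$ and $Q$ as in c), write $n=n_Q$, and condition on all the coefficients except $\xi_Q$. By b) and Pinsker's inequality, the law of the first $n$ observations is within $C\tau_Q$, in total variation, of their law when $\xi_Q=0$. If the observations had the latter law, $m_n(x)$ would be independent of $m(x)$, which is uniform on an interval of length at least $c\tau_Q\delta_n$. Hence, under the joint law of coefficients and observations,

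$$P\{|m_n(x)-m(x)|\le\tau_Q^2\delta_n\}\le C\tau_Q.$$

For large $n_Q$ we have $\tau_Q^2\delta_n=\delta_n^*/\tau_Q$.

Using a fixed enumeration, choose $Q_1,Q_2,\dots$ as in c), measurably in $x$, with $n_{Q_j}$ increasing and $\tau_{Q_j}\le2^{-j}$. By the Borel–Cantelli lemma, $|m_n(x)-m(x)|/\delta_n^*\to\infty$ almost surely along $n_{Q_j}$. By Fubini's theorem, almost every realization of $m$ has this property for $\mu$-a.e. $x$. ∎

In both constructions below, a) is checked in the same way. The smooth functions $g_Q$ come in generations, with lengths $\ell_k\le1$ that decrease at least geometrically. Within a generation their supports are disjoint, and

$$|\partial^\kappa g_Q|\le C\ell_k^{\beta-|\kappa|},\qquad|\kappa|\le p+1.\tag{18}$$

So $\sum\xi_Qg_Q$ converges uniformly, together with its derivatives of order at most $p$. If $\alpha=\beta-p<1$, the increment of a $p$th derivative over a distance $r$ is at most

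$$C\sum_k\min(\ell_k^\alpha,r\ell_k^{\alpha-1})\le Cr^\alpha,$$

and a) holds. If $\beta$ is an integer, a) holds provided that the derivatives of order $\beta$ of distinct $g_Q$ have disjoint supports.

**Lemma 6.** *Let $e$ be an integer and $s$ a real number with $0<s\le e\le d-1$. Suppose that $s<e$ or that $\beta$ is not an integer. Let $\omega$ be a modulus with $S_\omega=\infty$. Then the hypotheses of Lemma 5 hold for the law $\mu$ of a vector $(U,G(U),0,\dots,0)$, where $G\in C^1(R^e)$ and $\nabla G$ has modulus $O(\omega)$. This law satisfies $\mu(B(x,r))\asymp r^s$ on its support for $r\le1$. If $s=e$, then $U$ is uniform on $[0,1]^s$.*

*Proof.* **The law of $U$.** Put $\rho=3^{-e/s}\le1/3$. The cube of level 0 is $[0,1]^e$. Cut each cube of level $j$, whose side is $\rho^j$, into $3^e$ equal parts. Its children are the cubes of side $\rho^{j+1}$ concentric with these parts. Let $U$ be obtained by choosing children independently and uniformly. A cube of level $j$ has probability $\rho^{js}$. So balls of radius $r\le1$ centered in the support have probability $\asymp r^s$.

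Fix a smooth $\chi$ with compact support in $(0,1)^e$ and $0\le\chi\le1$. We require $\chi=1$ on the central child and, if $s<e$, on all the children. Write $\chi_Q$ for its copy rescaled to a cube $Q$.

For $n=2^k$ write $\vartheta_k=\omega(2^{-k})$. Take $\varepsilon=1$, $t=T_n$ and $\theta_n=\vartheta_k$ in (6), and round the two lengths to powers $\ell_k=\rho^{a_k}$ and $w_k=\rho^{b_k}$. By (7),

$$\vartheta_kw_k\ell_k^{\beta-1}\asymp\delta_n,\qquad n\delta_n^2w_k^s\asymp1,\qquad(w_k/\ell_k)^s\asymp\vartheta_k^{s/(\beta-1)}/\varphi(n).\tag{19}$$

Retain only the large multiples $k$ of a fixed large integer. Then $a_k$ and $b_k$ are strictly increasing and $w_k<\ell_k/6$. The last expression in (19) decreases to zero, and its sum over the retained $k$ still diverges.

Let $A_k$ be the event that the cube of $U$ at level $a_k$ is not a central child, while its cubes at levels $a_k+1,\dots,b_k$ all are. Then $P(A_k)\asymp(w_k/\ell_k)^s$. For $i<k$, the events $A_i$ and $A_k$ are disjoint if $a_k\le b_i$ and independent otherwise.

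Choose successive finite blocks $J_1,J_2,\dots$ of retained indices with $1/2\le\sum_{k\in J_l}P(A_k)\le1$. Start each block so late that $a_k>b_i+1$ and $\vartheta_k\le\vartheta_i/2$ whenever $i$ belongs to an earlier block than $k$. From now on only indices in these blocks are used.

**The graph.** For $k\in J_l$, taken in increasing order, select every cube $Q$ of level $a_k$ that is not a central child and does not lie in the core of a cube selected earlier in the same block. The *core* $Q^*$ of $Q$ is its concentric descendant of level $b_k$.

A selected cube $Q$ overlaps no earlier core of its block. If that core has level less than $a_k$, this is the selection rule. Otherwise the cube of level $a_k$ containing that core is a central child, and so is not $Q$. Thus the cores of one block do not overlap.

The point $U$ lies in one of these cores when some $A_k$ with $k\in J_l$ occurs. By Bonferroni's inequality this has probability at least $3/8$. So with probability at least $\frac38\,3^{-e}$, $U$ lies in the central child of a core of the block. For different blocks these events depend on disjoint sets of levels, and are therefore independent. Almost surely infinitely many of them occur.

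Define

$$G=\sum_k\ \sum_{Q\text{ selected at }k}\vartheta_kw_k\chi_{Q^*}.$$

Within a block the supports are disjoint, and between blocks $\vartheta_k$ is at least halved. Hence the series converges in $C^1$, and the terms of index at least $k$ have total gradient at most $C\vartheta_k$.

Recall that $\vartheta_k\asymp\omega(w_k)$. Over a distance $r$, the terms with $w_k\le r$ therefore change $\nabla G$ by at most $C\omega(r)$. By (8), the other terms change it by at most

$$C\sum_{w_k>r}\omega(w_k)\,r/w_k\le C\omega(r)\sum_{w_k>r}(r/w_k)^{1/2}\le C\omega(r).$$

So $G$ has the stated regularity. As $G$ is Lipschitz, $\mu(B(x,r))\asymp r^s$ on the support of $\mu$.

**The perturbations.** Let $G_l$ be the part of $G$ coming from the blocks before $J_l$. Let $\zeta$ be smooth with compact support in $(-2,2)$, and $\zeta(y)=y$ on $[-1,1]$. For $Q$ selected at $k\in J_l$, put $n_Q=2^k$ and

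$$g_Q(u,v)=\ell_k^\beta\,\chi_Q(u)\,\zeta\big((v-G_l(u))/\ell_k\big),\qquad u\in R^e,\ v\in R.$$

The function does not depend on any remaining coordinates. The gradient of $G_l$ is bounded, and all the bumps in $G_l$ are wider than $\ell_k$. So $|\partial^\kappa G_l|\le C\ell_k^{1-|\kappa|}$ for $1\le|\kappa|\le p+1$. This gives (18), and hence a) for noninteger $\beta$.

On $Q$, only terms of index $i\ge k$ contribute to $G-G_l$. Therefore $0\le G-G_l\le2w_k<\ell_k/3$ on $Q$.

Suppose that $\beta$ is an integer, so that $s<e$. Then $G_l$ is constant on $Q$. Hence $g_Q$ is affine on the region where $u$ lies in a child of $Q$ and $|v-G_l(u)|\le\ell_k$. If $Q'\subset Q$ is selected at $k'>k$, the support of $g_{Q'}$ lies in the interior of this region, because $2w_k+2\ell_{k'}<\ell_k$. Since $\beta\ge2$, the derivatives of order $\beta$ have disjoint supports. So a) holds in this case too.

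On the graph, $g_Q=\ell_k^{\beta-1}\chi_Q\,(G-G_l)$. Over the central child of $Q^*$ this is at least $\vartheta_kw_k\ell_k^{\beta-1}\ge c\,\delta_{n_Q}$, which proves c).

For each $i\ge k$, the cores of index $i$ inside $Q$ have total probability at most $\ell_k^s(w_i/\ell_i)^s\le Cw_k^s$. By Minkowski's inequality and (19),

$$\|g_Q\|_{L^2(\mu)}\le C\ell_k^{\beta-1}w_k^{s/2}\sum_{i\ge k}\vartheta_iw_i\le C\delta_{n_Q}w_k^{s/2}\le Cn_Q^{-1/2}.$$

This is b). ∎

**Lemma 7.** *If $0<s<d$ and $S_2=\infty$, then the hypotheses of Lemma 5 hold for some nonatomic $\mu\in\mathcal M_s$.*

*Proof.* Let $\ell(n)$ be the length $\ell$ in (6) with $\varepsilon=\theta_n=1$ and $t=T_n$. Note that $\ell(2n)/\ell(n)\to2^{-1/(2\beta+s)}$. Fix $\Gamma>1$ with $\Gamma(1/s-1/d)>1/s+1/2$.

Start with one cube in $R^d$, of very small side $L_0$. Given cubes of side $L_j$ in generation $j$, let $n_j$ be the first power of 2 with $\ell(n_j)\le L_j$. Put

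$$\varphi_j=\varphi(n_j),\qquad w_j=L_j\varphi_j^{-1/s},\qquad N_j=\lceil\varphi_j^\Gamma\rceil,\qquad L_{j+1}=L_jN_j^{-1/s}.$$

Since $L_0$ is small, all the $\varphi_j$ are large. We have $\ell(n_j)\asymp L_j$. By (7) and the geometric decay of $\ell(2^k)$,

$$w_jL_j^{\beta-1}\asymp\delta_{n_j},\qquad n_j\delta_{n_j}^2w_j^s\asymp1,\qquad n_j<n_{j+1}\le n_j\varphi_j^C.\tag{20}$$

A *clump* of size $M$ is a set of $M$ cells of a grid of mesh $L_{j+1}$ that contains a cubical array of $i^d$ cells and is contained in one of $(i+1)^d$ cells, where $i=\lfloor M^{1/d}\rfloor$. If $M\le N_j$, its diameter is at most $CL_jN_j^{1/d-1/s}\le w_j\varphi_j^{-1/2}$.

Give each cube $Q$ of generation $j$, with center $x_Q$, exactly $N_j$ children, arranged in two clumps. The small clump has size $\lceil N_j/\varphi_j\rceil$ and contains the point $x_Q+(w_j,0,\dots,0)$. The large clump contains $x_Q$. The clumps are disjoint and lie in the interior of the central third of $Q$. Divide the mass of $Q$ equally among its children. This defines a nonatomic law $\mu$ under which each cube of generation $j$ has mass $(L_j/L_0)^s$.

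Let $x$ be in the support and $L_{j+1}\le r\le L_j$. If $r\ge w_j$, then $B(x,Cr)$ contains all $N_j=(L_j/L_{j+1})^s$ children of the cube containing $x$. If $r<w_j$, it contains at least

$$c\min\{(r/L_{j+1})^d,\ N_j/\varphi_j\}\ge c(r/L_{j+1})^s$$

of them, since $N_j/\varphi_j=(w_j/L_{j+1})^s$. In both cases $\mu(B(x,Cr))\ge cr^s$. So $\mu\in\mathcal M_s$.

Let $\chi_Q$ be a rescaled copy of a fixed smooth function, supported in the interior of $Q$ and equal to 1 on its central third. Put $n_Q=n_j$ and

$$g_Q(x)=L_j^{\beta-1}\chi_Q(x)\,(x-x_Q)_1,$$

where the subscript denotes the first coordinate. The bounds (18) hold with the lengths $L_j$, and $g_Q$ is affine near all the descendants of $Q$. So a) holds for every $\beta>1$.

On the small clump $g_Q\asymp\delta_{n_j}$, and on the large clump $|g_Q|\le C\delta_{n_j}\varphi_j^{-1/2}$. Therefore

$$\int g_Q^2\,d\mu\le C\delta_{n_j}^2L_j^s/\varphi_j=C\delta_{n_j}^2w_j^s\le C/n_j,$$

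which is b).

The events that $X$ belongs to the small clump of its cube of generation $j$ are independent, with probabilities at least $1/\varphi_j$. By (20),

$$\sum_{n_j\le n<n_{j+1}}\frac1{n\varphi(n)\log\varphi(n)}\le\frac C{\varphi_j}.$$

Hence $\sum1/\varphi_j=\infty$, and c) follows from the Borel–Cantelli lemma. ∎

**Proof of Theorems 1 and 2.** We begin with attainability. Fix a set $E$ from Lemma 2 and put $M=2\sigma C_1^{1/2}$. For $n=2^k$ let

$$e_k=P\{X_0\in E,\ |m_n(X_0)-m(X_0)|>([m]+M)\delta_n\}.$$

It suffices to prove that $\sum e_k<\infty$. The Borel–Cantelli lemma and Fubini's theorem then give the rate along powers of 2, for $\mu$-a.e. $x\in E$. It extends to all $n$ because $\delta_{2^k}\le2\delta_n$ for $2^k\le n<2^{k+1}$.

By (3) and ii), the conditional probability of an error larger than $([m]+M)\delta_n$, given $X_0,\dots,X_n$, is at most $2\exp(-2C_1\delta_n^2/V_n(X_0))$. This is trivially true when $V_n(X_0)=\infty$. Let $W$ be an independent variable with $P(W>y)=e^{-2y}$ for $y\ge0$. Then

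$$e_k\le2P\{X_0\in E,\ V_n(X_0)>C_1\delta_n^2/W\}.$$

Consequently, for any $T$ with $1\le T\le T_n$,

$$e_k\le2e^{-2T}+2E\Big[\pi_n\Big(\frac T{\max(1,W)}\Big);\ W\le T\Big].\tag{21}$$

Take $T=T_n$ and use (12). Since $W$ has all moments and $T_n^q=\varphi(n)$,

$$e_k\le2e^{-2T_n}+C\theta_n^{s/(\beta-1)}/\varphi(n).$$

On $\mathcal M_s$ the right side is at most $C/\varphi(2^k)$, which is summable if $S_1<\infty$. In Theorem 2, the condition $\delta_n\ge\psi_n$ means that $T_n\ge\log\log n$, so the first term is $O(k^{-2})$. The second term is summable if $S_\omega<\infty$.

Now let $s>d-1$ and $S_2<\infty$. Starting from a large $k_1$, put

$$\Phi_i=\varphi(2^{k_i}),\qquad k_{i+1}=k_i+\lceil\log\Phi_i\rceil,\qquad I_i=[k_i,k_{i+1}).$$

For all $k\in I_i$ use (21) with $T=\Phi_i^{1/q}$. If $W\le T$ and $t=T/\max(1,W)$, then $|I_i|/\log2t\le C(1+W)$. Lemma 4 gives

$$\sum_{k\in I_i}e_k\le2|I_i|e^{-2T}+CT^{-q}E(1+W)^{q+1}\le C/\Phi_i.$$

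Since $\varphi(2n)\le2\varphi(n)$ for large $n$, we have $\log\Phi_{i+1}\le C|I_i|$. Therefore

$$\frac1{\Phi_{i+1}}\le C\sum_{k\in I_i}\frac1{\varphi(2^k)\log\varphi(2^k)},$$

and $\sum e_k<\infty$. This proves part 1) of both theorems.

For the negative assertions, observe that any of our series, if divergent, remains divergent when $\varphi$ is multiplied by a suitable factor tending to infinity. Take the factor integer valued, and increase it by one only at powers of 2, after the partial sum has gained at least 1 since the previous increase. The new function satisfies the conditions following (2), and the old rate is of smaller order than the new one. By Lemma 5, it therefore suffices to apply Lemma 6 or Lemma 7 to the new function.

Lemma 7 gives Theorem 1, 2). Lemma 6 with $e=s$ gives Theorem 2, 2). Finally, suppose that $S_1=\infty$. Choose a step function $\omega$ that is halved along a sequence of points tending to zero so rapidly that $\omega(t^2)\ge\omega(t)/2$ and $S_\omega=\infty$. Lemma 6 with $e=d-1$ then gives Theorem 1, 3). ∎

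**Remark.** Two questions about integer $\beta$ are not settled here. When $s=d-1$, Theorem 3, 1) gives the exact power of $\log n$, but Theorem 1 does not decide the rates with $S_2<\infty=S_1$. On manifolds, the condition $S_\omega<\infty$ of Theorem 2 is sufficient, and we have not shown it to be necessary. Both gaps arise at the same step of Lemma 6. When $s=e$, the children fill their parent cube, so the derivatives of order $\beta$ of the perturbations no longer have disjoint supports.

## References

[1] Antos, A., Györfi, L. & Kohler, M., Lower bounds on the rate of convergence of nonparametric regression estimates, *J. Statist. Plann. Inference*, **83** (2000), 91–100.

[2] Awerbuch, B. & Kleinberg, R., Online linear optimization and adaptive routing, *J. Comput. System Sci.*, **74** (2008), 97–114.

[3] Bertin, K. & Klutchnikoff, N., A minimax theory for pointwise density estimation on geometrically complex domains, arXiv:2611.38359 (2026).

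[4] Bettinger, J., Portier, F. & Saumard, A., On the pointwise and sup-norm errors for local regression estimators, arXiv:2507.07132 (2025).

[5] Bickel, P. J. & Li, B., Local polynomial regression on unknown manifolds, *IMS Lecture Notes Monogr. Ser.*, **54** (2007), 177–186.

[6] Donoho, D. L., Statistical estimation and optimal recovery, *Ann. Statist.*, **22** (1994), 238–270.

[7] Efron, B., The convex hull of a random set of points, *Biometrika*, **52** (1965), 331–343.

[8] Gaïffas, S., Convergence rates for pointwise curve estimation with a degenerate design, arXiv:math/0410354 (2004).

[9] Hall, P., On iterated logarithm laws for linear arrays and nonparametric regression estimators, *Ann. Probab.*, **19** (1991), 740–757.

[10] Härdle, W., A law of the iterated logarithm for nonparametric regression function estimators, *Ann. Statist.*, **12** (1984), 624–635.

[11] Hong, S. Y., A law of the iterated logarithm for neighbor-type regression function estimator, *Chin. Ann. of Math.*, **13B** (1992), 180–195.

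[12] Jonsson, A. & Wallin, H., *Function spaces on subsets of $R^n$*, Harwood Academic Publishers, 1984.

[13] Kirichenko, A. & Grünwald, P., Minimax rates without the fixed sample size assumption, arXiv:2006.11170 (2020).

[14] Kohler, M., Langer, S. & Reif, U., Estimation of a regression function on a manifold by fully connected deep neural networks, *J. Statist. Plann. Inference*, **222** (2023), 160–181.

[15] Kpotufe, S., $k$-NN regression adapts to local intrinsic dimension, *Adv. Neural Inf. Process. Syst.*, **24** (2011); arXiv:1110.4300.

[16] Nakada, R. & Imaizumi, M., Adaptive approximation and generalization of deep neural network with intrinsic dimensionality, *J. Mach. Learn. Res.*, **21** (2020), paper 174.

[17] Sacks, J. & Ylvisaker, D., Linear estimation for approximately linear models, *Ann. Statist.*, **6** (1978), 1122–1137.

[18] Wongkew, R., Volumes of tubular neighbourhoods of real algebraic varieties, *Pacific J. Math.*, **159** (1993), 177–184.

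[19] Yang, S. S., Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function, *J. Amer. Statist. Assoc.*, **76** (1981), 658–662.
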